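\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ev}{\mathcal{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Reg}{\mathit{Regret}(T)}
\newcommand{\tO}{\widetilde{O}}

\title{The Minimax Regret of Contextual Bandits\\ with Random Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random projection was proposed for linear contextual bandits in the hope that a learner could work in $m$ dimensions, however large and dense the contexts are. The corrected regret bound for that proposal is linear in the horizon $T$. We determine what a learner can achieve when it sees each of $K$ contexts only through $m$ data-independent linear measurements. Up to logarithmic factors and the trivial cap $T$, the minimax regret is $K^{1/4}T^{3/4}+T/\sqrt m$ for oblivious contexts. If the contexts may react to earlier decisions and one secret matrix is used throughout, it is $K^{1/4}T^{3/4}+T^{3/2}\log K/m$, and the second term is tight up to an absolute constant. For fixed $K$, sublinear regret is then possible exactly when $m/\sqrt T\to\infty$. We also show how to remove this barrier. A correlated sequence of matrices, drawn before play begins, gives regret $\tO(\sqrt K(T^{3/4}+T/\sqrt m))$ against adaptive contexts in polynomial time. For fixed $K$ this is optimal, and polylogarithmically many measurements suffice for sublinear regret.
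\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a learner must balance trying arms against using those that look best \citep{robbins}. In the linear contextual version, each of $K$ arms comes with a context in $\R^n$, and its expected payoff is an unknown linear function of that context \citep{abelong,chu,abbasi}. The standard algorithms have costs and regret bounds that grow with $n$, and the bounds are vacuous once $n$ exceeds the horizon $T$.

\citet{yu17} proposed a remedy that needs no sparsity. Their algorithm \texttt{CBRAP} draws one random matrix $M\in\R^{m\times n}$, replaces each context $x$ by $Mx$, and runs an optimistic algorithm in $\R^m$. An erratum \citep{yu19} gives a regret bound of order $m\sqrt T+\epsilon\sqrt m\,T$, up to logarithms, where $\epsilon$ is the distortion of inner products. Since $\epsilon$ is at least of order $1/\sqrt m$, this is linear in $T$. The underlying question was left open: how many random measurements of a context does a bandit learner need?

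There are two obstacles. First, the distortion acts as misspecification, which bandit algorithms tend to amplify. Second, the guarantee for $M$ assumes that the contexts are independent of $M$. But decisions depend on $M$, and later contexts often depend on earlier decisions, as when a user profile records what was recommended before.

In this paper we answer the question with the rates in Table~\ref{tab}. A projection is \emph{fixed} if one matrix is used throughout, as in \texttt{CBRAP}. It is \emph{scheduled} if a sequence $M_1,\dots,M_T$ is drawn in advance.

\begin{table}[h]
\centering
\begin{tabular}{lllc}
\toprule
Projection & Contexts & Minimax regret & $m$ needed for regret $T^{3/4}$\\
\midrule
fixed or scheduled & oblivious & $K^{1/4}T^{3/4}+T/\sqrt m$ & $T^{1/2}$\\
fixed & adaptive & $K^{1/4}T^{3/4}+T^{3/2}/m$ & $T^{3/4}$\\
scheduled & adaptive & $T^{3/4}+T/\sqrt m$ (fixed $K$) & $T^{1/2}$\\
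\bottomrule
\end{tabular}
\caption{Rates up to powers of $\log(KT)$, capped at $T$. The last column is for fixed $K$, where $T^{3/4}$ is the best dimension-free regret even without projection.}
\label{tab}
\end{table}

Our contributions are as follows.
\begin{itemize}
\item For a fixed projection, we give an algorithm that attains the first two rates for all $K$, $m$ and $T$ (Theorem~\ref{thm:fixed}). A variant with the same rates for fixed $K$ uses $O(Km)$ operations per round on the projected contexts.
\item We construct a schedule under which, for fixed $K$, adaptive contexts cost only logarithmic factors more than oblivious ones (Theorem~\ref{thm:ladder}).
\item We prove matching lower bounds for every distribution of matrices and every learner (Theorem~\ref{thm:lower}). We also show that \texttt{CBRAP} itself has linear regret under every tuning (Proposition~\ref{prop:cbrap}).
\end{itemize}

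\section{Preliminary and Related Work}

This section fixes the model, collects the tools we use, and reviews earlier results.

\subsection{Notations}

Throughout, $K,T\ge2$ and $\ell=\log(KT)$. The notation $\tO$ and $\widetilde\Theta$ hides powers of $\ell$. We write $c,C$ for positive absolute constants that may change from line to line, and $C_0$ for one sufficiently large absolute constant. Norms and inner products are Euclidean for vectors and Frobenius for matrices. The map $\clip$ truncates to $[-1,1]$, and $\Pi_r$ projects onto the ball of radius $r$. If $w_1=0$ and $w_{t+1}=\Pi_r(w_t-\eta g_t)$, then \citep{zinkevich}
\begin{equation}\label{eq:ogd}
\sum_t\ip{g_t}{w_t-w}\le\frac{r^2}{2\eta}+\frac\eta2\sum_t\|g_t\|^2\qquad\text{for all }\|w\|\le r.
\end{equation}

\subsection{Contextual Bandits with Projected Contexts}

The environment has a parameter $\theta\in\R^n$ with $\|\theta\|\le1$. Before play, the learner privately draws $M_1,\dots,M_T\in\R^{m\times n}$ from a joint law of its choice. For a fixed projection, all $M_t$ equal one matrix $M$. Round $t$ has three steps.
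\begin{enumerate}
\item The environment picks contexts $x_{t,a}\in\R^n$ with $\|x_{t,a}\|\le1$, for $a\in[K]$.
\item The learner sees only the vectors $M_tx_{t,a}$ and chooses an arm $a_t$.
\item The learner receives a payoff $\pi_t\in[-1,1]$ with conditional mean $f_{t,a_t}$, where $f_{t,a}=\ip{x_{t,a}}\theta$.
\end{enumerate}
The regret is $\Reg=\E\sum_t(\max_af_{t,a}-f_{t,a_t})$.

An \emph{adaptive} environment draws contexts and payoffs from laws that may depend on all earlier contexts, arms and payoffs. It knows the algorithm, but does not see the matrices or the learner's other random choices. We represent its randomness by a seed $\omega$ independent of those choices. Given $\omega$, the contexts of round $t$ are functions of $a_1,\dots,a_{t-1}$, and $\pi_t$ is a function of $a_1,\dots,a_t$. An \emph{oblivious} environment draws all contexts before play.

The \emph{minimax regret} is the infimum over learners of the worst-case regret, followed by the supremum over $n$. Our upper bounds hold for all $n$, and our lower bounds need only $n$ polynomial in $K,m,T$. Restricting payoffs to $[0,1]$ changes the minimax regret only by a constant factor, since one can append a constant coordinate and rescale.

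\subsection{Random Projection}

We call a matrix $M$ with $m$ rows \emph{Gaussian} if its entries are independent $\mathcal N(0,1/m)$. For fixed unit vectors $x,y$ and $\epsilon\in(0,1)$,
\begin{equation}\label{eq:jl}
\Pr(\|Mx\|>2)\le e^{-m/2},\qquad
\Pr(|\ip{Mx}{My}-\ip xy|>\epsilon)\le2e^{-m\epsilon^2/8}.
\end{equation}
The first bound is Gaussian concentration and the second is from \citet{kaban}.

For a closed set $S$ of unit vectors, let $w(S)=\E\max_{v\in S}\ip gv$ with $g\sim\mathcal N(0,I)$. The theorem of \citet{gordon}, with Gaussian concentration, gives $\sqrt m\min_{v\in S}\|Mv\|\ge\sqrt{m-1}-w(S)-r$ with probability at least $1-e^{-r^2/2}$. Hence
\begin{equation}\label{eq:gordon}
\Pr\Big(\min_{v\in S}\|Mv\|<\tfrac12\Big)\le e^{-m/128}\qquad\text{if } m\ge3\text{ and }w(S)\le\sqrt m/8.
\end{equation}

The property we need from a projection is weaker than preservation of inner products.

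\begin{definition}
A finite family of pairs $(z_i,f_i)$ is \emph{$\epsilon$-linear} if $\|z_i\|\le2$ for all $i$, and some $w^*$ with $\|w^*\|\le2$ satisfies $|\ip{z_i}{w^*}-f_i|\le\epsilon$ for all $i$.
\end{definition}

\subsection{Related Work}

With full access to the contexts, \citet{abelong} and \citet{abe03} obtained dimension-free regret $O(\sqrt KT^{3/4})$ and a lower bound of order $K^{1/4}T^{3/4}$. \citet{foster} extended their inverse-gap exploration to general and misspecified regression. Combining that work with \eqref{eq:jl} gives $\tO(\sqrt K(T^{3/4}+T/\sqrt m))$ for oblivious contexts, so in the first row of Table~\ref{tab} our upper bound improves only the dependence on $K$. \citet{jin} gave nearly minimax bounds for fully observed adaptive contexts in finite dimension. \citet{lattimore} studied the amplification of misspecification by the square root of the dimension. Methods that sketch the covariance matrix \citep{kuzborskij} read the full contexts, and their regret depends on a spectral tail.

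Adaptive inputs to linear sketches have been studied mostly for norm estimation. \citet{hw} broke every linear sketch with polynomially many queries. \citet{acs} gave a quadratic attack that queries a signal plus Gaussian noise and accumulates the noise, weighted by the responses. Our lower bound uses this idea. \citet{cs} force relative error $\Omega(\epsilon)$ on every responder with $O(m+\epsilon^2m^2\log(2+\epsilon^2m))$ queries. Thus the scale $\epsilon\approx\sqrt T/m$ is already known as a barrier for norms. Theorem~\ref{thm:lower} establishes it for cumulative regret, with no logarithmic loss and with the sharp factor $\log K$.

On the positive side, the standard privacy-based defenses \citep{bassily,hassidim} give error about $T^{1/4}/\sqrt m$ per query, which reaches $T^{-1/4}$ only at $m\approx T$. \citet{gribelyuk} give an improved mechanism that answers $\tO(\epsilon^{-2})$ adaptive norm queries with $\tO(\epsilon^{-2})$ rows, and they use a tree of sketches for robust streaming. These works do not learn an unknown parameter from noisy bandit feedback. We know of no earlier sublinear regret bound for adaptive contexts seen through a random projection with $m\ll T$.

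\section{The \texttt{TSRAP} and \texttt{LADDER} Algorithms}

We give one algorithm for a fixed projection and one for a scheduled projection. Both choose an arm from scores $r\in\R^K$ by the rule $\mathrm{Explore}(r;\sigma,\rho)$:
\[
\text{draw $U$ uniformly from $(0,1)$, set }\tau=\sigma+\rho/U,\text{ and play $a$ with probability}\propto e^{r_a/\tau}.
\]
The floor $\sigma$ limits what the arm reveals about the matrix, as in the exponential mechanism \citep{mt}. The heavy tail of $\rho/U$ imitates inverse-gap exploration.

\subsection{Overview of \texttt{TSRAP}}

Algorithm~\ref{alg:ts}, Teacher--Student with RAndom Projection, separates learning from acting. A teacher learns from the payoffs and may depend on $M$ in a complicated way. A student chooses the arms, and the teacher corrects it only rarely. The environment can therefore learn about $M$ only through noisy choices and a short list of corrections.

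\begin{definition}\label{def:teacher}
A \emph{teacher} maps $(z_1,\pi_1,\dots,z_{t-1},\pi_{t-1},z_t)$ deterministically to $\hat y_t\in[-1,1]$. It has \emph{budget} $L\ge1$ at accuracy $\epsilon$ if the following holds. Let $(\mathcal F_t)$ be any filtration such that its inputs at time $t$ are $\mathcal F_t$-measurable, let $\pi_t\in[-1,1]$, and let $f_t=\E[\pi_t\mid\mathcal F_t]$. Then
\[
\Pr\Big((z_t,f_t)_{t\le T}\text{ is $\epsilon$-linear and }\sum_t(|\hat y_t-f_t|-4\epsilon)_+^2>L\Big)\le1/T.
\]
\end{definition}

The vector $w^*$ that witnesses $\epsilon$-linearity may depend on the whole run.

\begin{algorithm}[t]
\caption{\texttt{TSRAP}}\label{alg:ts}
\begin{algorithmic}[1]
\STATE \textbf{input:} $m$, $T$, $\epsilon$, $\sigma$, and a teacher with budget $L$ at accuracy $\epsilon$
\STATE draw a Gaussian $M\in\R^{m\times n}$; set $w\leftarrow0$, $\rho\leftarrow\sqrt{KL/T}$, $N_{\max}\leftarrow\lceil10\ell/\epsilon^2\rceil$
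\FOR{$t=1,\dots,T$}
\STATE observe $z_{t,a}=Mx_{t,a}$ and set $r_{t,a}\leftarrow\ip{z_{t,a}}w$ for $a\in[K]$
\STATE play $a_t\sim\mathrm{Explore}(r_t;\sigma,\rho)$ and set $z_t\leftarrow z_{t,a_t}$
\STATE get the teacher's prediction $\hat y_t$ for $z_t$, then give it the payoff $\pi_t$
\STATE set $d_t\leftarrow\hat y_t-r_{t,a_t}$ and draw $c_t\sim\mathrm{Bernoulli}(1/L)$
\IF{$c_t=1$, $\|z_t\|\le2$, $|d_t|\ge10\epsilon$, and fewer than $N_{\max}$ corrections have been made}
\STATE (correction) $w\leftarrow w+\alpha_tz_t$, where $\alpha_t=\operatorname{sign}(d_t)\,2^{\lfloor\log_2(|d_t|/8)\rfloor}$
\STATE (reset) if $\|w\|>4$, set $w\leftarrow0$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Overview of \texttt{LADDER}}

A fresh matrix discards what the learner knows along with what the environment knows. For fixed $K$ and $m\le T^{3/4}$, restarting \texttt{TSRAP} every $m^{4/3}$ rounds gives only the bound $\tO(T/m^{1/3})$. \texttt{LADDER} instead keeps hidden projections of geometrically growing dimension, and views them through fresh small matrices. The bottom level learns from the payoffs. Each level teaches the next, using as many labels as its own dimension allows it to reveal. The top level is large enough to choose every arm.

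Set
\[
k=\Big\lfloor\frac m{2\lceil\log_2T\rceil+1}\Big\rfloor,\qquad\epsilon=\max\{C_0\ell/\sqrt k,\;T^{-1/4}\},
\]
and assume $\epsilon\le1$. Let $D\ge0$ be the least integer with $2^Dk\ge C_0T\ell$, so that $D\le\lceil\log_2T\rceil$. Put $R_j=2^jk$, $q_j=2^{j-D}$ and $V=12\cdot2^D$.

Draw independent Gaussian matrices $G_j\in\R^{R_j\times n}$ for $0\le j\le D$, and $Q^j_t,\tilde Q^j_t\in\R^{k\times R_j}$ for $1\le j\le D$ and $t\le T$. The matrix $M_t$ stacks $G_0$ and all the products $Q_t^jG_j$ and $\tilde Q_t^jG_j$. It has $(2D+1)k\le m$ rows. Write $z^j_{t,a}=G_jx_{t,a}$, and let $[\![r]\!]$ be $\clip(r)$ rounded to a nearest multiple of $1/T$. Algorithm~\ref{alg:ladder} uses the contexts only through $M_tx_{t,a}$.

\begin{algorithm}[t]
\caption{\texttt{LADDER}}\label{alg:ladder}
\begin{algorithmic}[1]
\STATE set $w^j\leftarrow0\in\R^{R_j}$ for $0\le j\le D$
\FOR{$t=1,\dots,T$}
\STATE for all $a$, set $y^0_{t,a}\leftarrow[\![\ip{z^0_{t,a}}{w^0}]\!]$ and $y^j_{t,a}\leftarrow[\![\ip{Q^j_tz^j_{t,a}}{Q^j_tw^j}]\!]$ for $j\ge1$
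\STATE play $a_t\sim\mathrm{Explore}\big((y^D_{t,a})_a;0,\sqrt K\epsilon\big)$ and observe $\pi_t$
\STATE $w^0\leftarrow\Pi_2\big(w^0-(\clip\ip{z^0_{t,a_t}}{w^0}-\pi_t)\,z^0_{t,a_t}/(2\sqrt T)\big)$
\FOR{$j=1,\dots,D$}
\STATE set $d^j_t\leftarrow y^j_{t,a_t}-y^{j-1}_{t,a_t}$ and draw $c^j_t\sim\mathrm{Bernoulli}(q_j)$
\STATE $w^j\leftarrow\Pi_2\big(w^j-c_t^jd_t^j\,(\tilde Q^j_t)^\top\tilde Q^j_tz^j_{t,a_t}/(4Vq_j)\big)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We write $w_t$ and $w^j_t$ for the weights at the start of round $t$, and $f_t=f_{t,a_t}$.

\subsection{Two Properties of Gaussian Matrices}

The usual choice $w^*=M\theta$ fails with probability $e^{-\Theta(m\epsilon^2)}$. Letting $w^*$ depend on the contexts reduces this to $e^{-cm}$.

\begin{lma}\label{lma:linear}
Fix $x_1,\dots,x_J,\theta$ in the unit ball. Let $M$ be Gaussian with $m\ge3$ rows, and let $\epsilon\ge8\sqrt{2\log(2J)/m}$. Then $(Mx_i,\ip{x_i}\theta)_{i\le J}$ is $\epsilon$-linear with probability at least $1-(J+1)e^{-m/128}$.
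\end{lma}

\begin{proof}
Let $\mathcal K=\operatorname{conv}\{\pm x_i\}$ and $S=\{v/\|v\|:v\in\mathcal K,\ \|v\|\ge\epsilon\}$. Since $S\subseteq\mathcal K/\epsilon$, we have $w(S)\le\sqrt{2\log(2J)}/\epsilon\le\sqrt m/8$. By \eqref{eq:jl} and \eqref{eq:gordon}, with the stated probability all $\|Mx_i\|\le2$, and $2\|Mv\|\ge\|v\|$ for every $v\in\mathcal K$ of norm at least $\epsilon$. The minimax theorem then gives
\[
\min_{\|w\|\le2}\max_{v\in\mathcal K}\ip v{\theta-M^\top w}=\max_{v\in\mathcal K}\big(\ip v\theta-2\|Mv\|\big)\le\epsilon.\qedhere
\]
\end{proof}

The next lemma says that noisy choices cannot steer $M$ into an exponentially unlikely set. We need its conclusion to be exponentially small as well, because we will take a union bound over the teacher's corrections. Approximate differential privacy does not in general compose with such side information \citep{rogers}.

\begin{lma}\label{lma:leak}
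Let $M\in\R^{m\times n}$ be Gaussian. Suppose that $\ba=(a_1,\dots,a_T)\in[K]^T$ is generated by
\[
\Pr(a_t=a\mid M,a_{<t})\propto\exp\ip{A_{t,a}}{M^\top M},
\]
where $A_{t,a}\in\R^{n\times n}$ depends only on $a_{<t}$ and $\|A_{t,a}\|\le\gamma\le m/16$. For each fixed sequence $\mathbf b\in[K]^T$, let $B_{\mathbf b}$ be a set with $\Pr(M\in B_{\mathbf b})\le\delta$. Then
\[
\Pr(M\in B_\ba)\le e^{16T\gamma^2/m}\big(\sqrt\delta+e^{-m/32}\big).
\]
\end{lma}

\begin{proof}
We compare the law of $\ba$ with that of a forecaster which does not know $M$. For $W\in\R^{n\times n}$ put
\[
\phi_t(W)=\ip{A_{t,a_t}}W-\log\sum_a\exp\ip{A_{t,a}}W.
\]
This function is concave and its gradient has norm at most $2\gamma$. Define
\[
\Lambda_0=0,\qquad W_t=I+\tfrac8m\Lambda_{t-1},\qquad\Gamma_t=\nabla\phi_t(W_t),\qquad\Lambda_t=\Lambda_{t-1}+\Gamma_t.
\]
The matrix $W_t$ depends only on $a_{<t}$. Hence $q(a_{\le t})=\exp\sum_{s\le t}\phi_s(W_s)$ defines a probability law on sequences that does not involve $M$. The true law is $p(a_{\le t}\mid M)=\exp\sum_{s\le t}\phi_s(M^\top M)$. Concavity gives $\log(p/q)\le\sum_{s\le t}\ip{\Gamma_s}{M^\top M-W_s}$. Also $2\sum_{s\le t}\ip{\Gamma_s}{\Lambda_{s-1}}=\|\Lambda_t\|^2-\sum_{s\le t}\|\Gamma_s\|^2$. With $H=16T\gamma^2/m$ we obtain
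\begin{equation}\label{eq:dominate}
p(a_{\le t}\mid M)\le q(a_{\le t})\exp\Big(H+\ip{\Lambda_t}{M^\top M-I}-\tfrac4m\|\Lambda_t\|^2\Big).
\end{equation}

A standard normal $g$ satisfies $\E e^{s(g^2-1)}\le e^{2s^2}$ for $|s|\le1/4$. Diagonalizing the symmetric part of a fixed matrix $\Lambda$ therefore gives
\begin{equation}\label{eq:mgf}
\E\exp\ip\Lambda{M^\top M-I}\le\exp(2\|\Lambda\|^2/m)\qquad\text{if }\|\Lambda\|\le m/4.
\end{equation}

Consider a fixed sequence $\ba$ with $\|\Lambda_T\|\le m/8$. By \eqref{eq:dominate}, Cauchy--Schwarz, and \eqref{eq:mgf} for $2\Lambda_T$,
\[
\E_M\big[p(\ba\mid M)\one\{M\in B_\ba\}\big]\le q(\ba)e^H\sqrt\delta.
\]
Such sequences contribute at most $e^H\sqrt\delta$ in total.

Every other sequence has a shortest prefix with $\|\Lambda_t\|>m/8$. For that prefix $\|\Lambda_t\|\le m/8+2\gamma\le m/4$, so \eqref{eq:dominate} and \eqref{eq:mgf} give $\E_M\,p(a_{\le t}\mid M)\le q(a_{\le t})e^{H-m/32}$. No such prefix extends another, so their $q$-probabilities sum to at most one.
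\end{proof}

\subsection{Exploration and Teachers}

\begin{lma}\label{lma:explore}
Let $r\in[-8,8]^K$, $f\in\R^K$ and $\kappa\ge0$, and put $e_a=(|r_a-f_a|-\kappa)_+$. The law $p$ of $\mathrm{Explore}(r;\sigma,\rho)$ satisfies
\[
\max_af_a-\sum_ap_af_a\le\sigma\log K+2\kappa+3\rho\ell^2+\frac{16}T+\frac{2K}\rho\sum_ap_ae_a^2.
\]
\end{lma}

\begin{proof}
Let $\Delta_a=\max_br_b-r_a$, and let $*$ be an arm maximizing $f$. The left side is at most
\[
2\kappa+(e_*-\Delta_*)+\sum_ap_ae_a+\sum_ap_a\Delta_a.
\]
With probability at least $\rho/(\rho+\Delta_*)$ we have $\tau\ge\Delta_*$, and then arm $*$ has probability at least $1/(3K)$. Thus
\[
e_*-\Delta_*\le\rho+\frac{e_*^2}{4(\rho+\Delta_*)}\le\rho+\frac K\rho p_*e_*^2.
\]
Next, $\sum_ap_ae_a\le\rho+\sum_ap_ae_a^2/(4\rho)$. Finally, at temperature $\tau$ the expected value of $\Delta_a$ is at most $\min\{16,\tau\log K\}$. Splitting at $U=1/T$ gives $\sum_ap_a\Delta_a\le16/T+(\sigma+\rho\log T)\log K$.
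\end{proof}

The second teacher below avoids amplifying $\epsilon$. It combines experts built from a mistake-bounded learner \citep{bendavid}, defensive forecasting \citep{vovk}, and the idea of ignoring small disagreements \citep{amortila}.

\begin{lma}\label{lma:teacher}
Let $0<\epsilon\le1$.
\begin{enumerate}
\item[(a)] The \emph{gradient teacher} sets $v_1=0$, $\hat y_t=\clip\ip{z_t}{v_t}$ and $v_{t+1}=\Pi_2(v_t-(\hat y_t-\pi_t)z_t/(2\sqrt T))$. It has budget $C(\sqrt{T\ell}+T\epsilon^2)$, even with $\sum_t(\hat y_t-f_t)^2$ as the error in Definition~\ref{def:teacher}.
\item[(b)] There is a \emph{betting teacher} with budget $C\ell/\epsilon^2$.
\end{enumerate}
\end{lma}

\begin{proof}
(a) Let $\zeta_t=(\pi_t-f_t)z_t\one\{\|z_t\|\le2\}$. These are martingale differences of norm at most $4$. By the Azuma--Hoeffding inequality, which also holds in Hilbert space \citep{pinelis}, both $|\sum_t\ip{\zeta_t}{v_t}|$ and $\|\sum_t\zeta_t\|$ are at most $C\sqrt{T\ell}$ with probability $1-1/T$. If in addition the sequence is $\epsilon$-linear, \eqref{eq:ogd} gives
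\[
\sum_t(\hat y_t-f_t)\ip{z_t}{v_t-w^*}\le8\sqrt T+\sum_t\ip{\zeta_t}{v_t-w^*}\le C\sqrt{T\ell}.
\]
Since $f_t\in[-1,1]$, each term on the left is at least $(\hat y_t-f_t)^2-\epsilon|\hat y_t-f_t|\ge\frac12(\hat y_t-f_t)^2-\frac12\epsilon^2$.

(b) Let $\mathcal B=\{\beta\in\mathbb Z^T:\|\beta\|_1\le16/\epsilon^2\}$, so that $\log|\mathcal B|\le C\ell/\epsilon^2$. Expert $\beta$ makes the $\mathcal F_t$-measurable prediction $h^\beta_t=\clip\ip{z_t}{\frac\epsilon4\sum_{s\le t}\beta_sz_s}$.

On an $\epsilon$-linear sequence, some expert has $|h_t^\beta-f_t|\le2\epsilon$ for all $t$. To see this, start at $v=0$. In round $t$, while $|\ip{z_t}v-f_t|>2\epsilon$, add $\frac\epsilon4\operatorname{sign}(f_t-\ip{z_t}v)z_t$ to $v$. Each step lowers $\|v-w^*\|^2$ by at least $\epsilon^2/4$, so there are at most $16/\epsilon^2$ steps. Their signed counts give $\beta$.

Let $\psi(u)=\operatorname{sign}(u)(|u|-2\epsilon)_+$, and give each expert wealth $Z_0^\beta=1$. The teacher predicts the smallest $\hat y_t\in[-1,1]$ with $\sum_\beta Z^\beta_{t-1}\psi(h^\beta_t-\hat y_t)=0$, which exists by the intermediate value theorem. With $\psi_t^\beta=\psi(h_t^\beta-\hat y_t)$, it then sets
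\[
Z_t^\beta=Z_{t-1}^\beta\big(1+\psi^\beta_t(\pi_t-\hat y_t)/8\big).
\]
Each factor lies in $[1/2,3/2]$, and the total wealth stays equal to $|\mathcal B|$. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we get for every $\beta$
\[
\log|\mathcal B|\ge\tfrac18\sum_t\psi^\beta_t(f_t-\hat y_t)+\tfrac18\sum_t\psi^\beta_t(\pi_t-f_t)-\tfrac1{16}\sum_t(\psi^\beta_t)^2.
\]
By Hoeffding's lemma, Markov's inequality and a union bound, with probability $1-1/T$ the middle term is at least $-\frac1{128}\sum_t(\psi_t^\beta)^2-\log(T|\mathcal B|)$ for all $\beta$. For the expert found above, $\psi^\beta_t(f_t-\hat y_t)\ge(\psi^\beta_t)^2$, and hence $\frac7{128}\sum_t(\psi_t^\beta)^2\le2\log(T|\mathcal B|)$. For the same expert $(|\hat y_t-f_t|-4\epsilon)_+\le|\psi^\beta_t|$, which proves the claim.
\end{proof}

\subsection{Upper Bound for a Fixed Projection}

In this subsection we run \texttt{TSRAP} with
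\begin{equation}\label{eq:params}
\max\{C_0\ell/\sqrt m,\;T^{-1/4}\}\le\epsilon\le1,\qquad
\sigma=\begin{cases}0&\text{for oblivious contexts,}\\ C_0\sqrt T/m&\text{for adaptive contexts.}\end{cases}
\end{equation}
In particular $m\ge C_0^2\ell^2$. Let $\ev$ be the event that $(z_{t,a},f_{t,a})_{t\le T,a\le K}$ is $\epsilon$-linear.

\begin{lma}\label{lma:event}
$\Pr(\ev)\ge1-1/T$.
\end{lma}

\begin{proof}
For oblivious contexts this is Lemma~\ref{lma:linear}. For adaptive contexts, condition on $\omega$, the temperatures $\tau_t\ge\sigma$ and the coins $c_t$. The run is then a function of $(M,\ba)$.

The \emph{record} of a run lists, for each correction, its round, its value $\alpha_t$, and whether a reset followed. At a correction $10\epsilon\le|d_t|\le9$, so $|\alpha_t|$ is a power of two in $(\epsilon/2,1]$. The number of possible records is thus at most $(1+12T^2)^{N_{\max}}\le e^{33m/C_0^2}$.

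For any record $h$ and sequence $\ba$, define $u_t=u_t(h,\ba)\in\R^n$ by starting at zero and performing the corrections and resets listed in $h$ before round $t$, with $x_{s,a_s}$ in place of $z_s$. It depends only on $h$ and $a_{<t}$. When $h$ is the record $h(M,\ba)$ of the run, $w_t=Mu_t$. Let $B_{h,\ba}$ be the set of matrices $M$ such that $(Mx_{t,a},f_{t,a})_{t,a}$ is not $\epsilon$-linear, or $\|Mu_t\|<\|u_t\|/2$ for some $t$. For fixed $h$ and $\ba$, Lemma~\ref{lma:linear} and \eqref{eq:gordon} give
\[
\Pr(M\in B_{h,\ba})\le(KT+1+T)e^{-m/128}\le e^{-m/200}.
\]

Consider a modified process that draws arms using the scores $\ip{Mx_{t,a}}{M\bar u_t}$, where $\bar u_t=u_t\one\{\|u_t\|\le8\}$, and is otherwise unchanged. If $M\notin B_{h(M,\ba),\ba}$, then $\|u_t\|\le2\|w_t\|\le8$ for all $t$, so both processes give $\ba$ the same probability given $M$. The event $M\notin B_{h(M,\ba),\ba}$ implies $\ev$, and we have just seen that it is equally likely in the two processes. It suffices to bound its complement in the modified process.

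Let $p_h(\ba\mid M)$ be the law obtained by using the modified scores with a fixed record $h$. The modified process gives $\ba$ the probability $p_{h(M,\ba)}(\ba\mid M)$, so the complement has probability at most
\[
\sum_h\sum_\ba\E_M\big[p_h(\ba\mid M)\one\{M\in B_{h,\ba}\}\big].
\]
For each $h$, Lemma~\ref{lma:leak} applies with $A_{t,a}=x_{t,a}\bar u_t^\top/\tau_t$ and $\gamma=8/\sigma\le m/16$. The sum is at most $2\exp((33+1024)m/C_0^2-m/400)\le1/T$.
\end{proof}

\begin{lma}\label{lma:student}
Let $I_t=\one\{\max_a\|z_{t,a}\|\le2\}$. Then $\E\sum_tI_t(|r_{t,a_t}-f_t|-14\epsilon)_+^2\le CL\ell$.
\end{lma}

\begin{proof}
Put $e_t=(|\hat y_t-f_t|-4\epsilon)_+\le2$. It is determined before $c_t$ is drawn, and the conditional mean of $\exp(c_te_t^2/4)$ is at most $\exp(e_t^2/(2L))$. So $\sum_tc_te_t^2\le\frac2L\sum_te_t^2+4\log T$ with probability $1-1/T$. By Lemma~\ref{lma:event} and Definition~\ref{def:teacher}, there is an event $\ev'\subseteq\ev$ of probability at least $1-3/T$ on which $\sum_te_t^2\le L$ and $\sum_tc_te_t^2\le2+4\log T$.

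Work on $\ev'$. We have $|\hat y_t-\ip{z_t}{w^*}|\le5\epsilon+e_t$, and at a correction $|d_t|-5\epsilon\ge|d_t|/2\ge4|\alpha_t|$. A correction therefore changes $\|w-w^*\|^2$ by at most
\[
-2|\alpha_t|(|d_t|-5\epsilon-e_t)+4\alpha_t^2\le-4\alpha_t^2+2|\alpha_t|e_t\le-3\alpha_t^2+e_t^2.
\]
A reset lowers the distance, since $\|w\|>4$ implies $\|w-w^*\|>2\ge\|w^*\|$. Summing over corrections gives $3\sum\alpha_t^2\le6+4\log T\le10\ell$. Each correction has $|\alpha_t|>|d_t|/16$, and so $3\alpha_t^2>\epsilon^2$. Hence the cap $N_{\max}$ is never reached.

Let $X_t=I_td_t^2\one\{|d_t|\ge10\epsilon\}\le81$. On $\ev'$, every round with $c_tX_t>0$ has a correction, so $\sum_tc_tX_t\le256\sum\alpha_t^2\le C\ell$. The complement of $\ev'$ adds at most $243$ to the expectation. As $X_t$ is determined before $c_t$, we get $\E\sum_tX_t=L\,\E\sum_tc_tX_t\le CL\ell$. Finally, the summand in the lemma is at most $2X_t+2e_t^2$, and $\E\sum_te_t^2\le L+12$.
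\end{proof}

\begin{thm}\label{thm:fixed}
For all $n,m,K,T$, \texttt{TSRAP} with the betting teacher and suitable parameters satisfies
\[
\Reg\le\begin{cases}
\tO\big(K^{1/4}T^{3/4}+T/\sqrt m\big)&\text{for oblivious contexts,}\\[2pt]
\tO\big(K^{1/4}T^{3/4}\big)+C\,T^{3/2}\log K/m&\text{for adaptive contexts.}
\end{cases}
\]
With the gradient teacher it uses $O(Km)$ operations per round after projection. The bounds then become $\tO(\sqrt K(T^{3/4}+T/\sqrt m))$ and $\tO(\sqrt KT^{3/4})+CT^{3/2}\log K/m$, respectively.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lma:explore} with $\kappa=14\epsilon$ in each round with $I_t=1$. The other rounds cost at most $2T\Pr(\ev^c)\le2$ in total. By Lemma~\ref{lma:student} and the choice $\rho=\sqrt{KL/T}$,
\[
\Reg\le T\sigma\log K+C\big(T\epsilon+\ell^2\sqrt{KTL}\big).
\]
Take $\epsilon=\max\{C_0\ell/\sqrt m,(K/T)^{1/4}\}$ for the betting teacher, and $\epsilon=\max\{C_0\ell/\sqrt m,T^{-1/4}\}$ for the gradient teacher. By Lemma~\ref{lma:teacher}, the second term is $\tO(K^{1/4}T^{3/4}+T/\sqrt m)$ or $\tO(\sqrt K(T^{3/4}+T/\sqrt m))$. If the chosen $\epsilon$ exceeds one, these bounds follow from $\Reg\le2T$. This proves the oblivious claims.

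For the adaptive claims, use $bT/\sqrt m\le T^{3/2}/m+b^2\sqrt T$, with $b$ a power of $\ell$ or $\sqrt K$ times such a power. In the latter case, either $K\sqrt T\le\sqrt KT^{3/4}$ or the claimed bound is trivial.
\end{proof}

\subsection{Upper Bound for a Scheduled Projection}

The proof protects each level by counting what it reveals, as in description-length arguments \citep{dwork,beneliezer}. It then uses the fact that least-mean-squares updates do not amplify errors in their labels \citep{hassibi}. Errors therefore add along the ladder instead of multiplying.

\begin{thm}\label{thm:ladder}
For all $n,m,K,T$ and every adaptive environment, \texttt{LADDER} runs in polynomial time and satisfies
\[
\Reg=\tO\big(\sqrt K\,(T^{3/4}+T/\sqrt m)\big).
\]
\end{thm}

\begin{proof}
All dimensions are polynomial, since $R_D\le\max\{k,2C_0T\ell\}$. If $k=0$ or $\epsilon>1$, any rule satisfies the bound. So assume $k\ge C_0^2\ell^2$.

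\emph{Step 1: every level stays $\epsilon$-linear.} Let $\ev$ now denote the event that $(z^j_{t,a},f_{t,a})_{t,a}$ is $\epsilon$-linear for each $j$, and that
\begin{equation}\label{eq:fresh}
|\ip{Q^j_tz^j_{t,a}}{Q^j_tw^j_t}-\ip{z^j_{t,a}}{w^j_t}|\le\epsilon\qquad\text{for all }t,\ a\text{ and }j\ge1.
\end{equation}
We claim that $\Pr(\ev)\ge1-1/T$.

Fix $j<D$. Condition on $\omega$ and on all of the learner's randomness except $G_0,\dots,G_j$. Levels $0,\dots,j$ influence the higher levels, the arms and the contexts only through the labels $y^j_{t,a_t}$ in rounds with $c_t^{j+1}=1$. The set of these rounds is fixed by the conditioning. By a Chernoff bound, except with probability $e^{-5\ell}$ its size is at most
\[
2q_{j+1}T+5\ell\le4R_j/(C_0\ell)+5\ell.
\]
A label has at most $2T+1\le e^{2\ell}$ values. The sequence of contexts thus lies in a list of at most $e^{18R_j/C_0}$ sequences, and this list does not depend on $G_j$. For $j=D$, conditioning on $\omega$ alone gives such a list, because $K^T\le e^{R_D/C_0}$. By Lemma~\ref{lma:linear} and a union bound over the list, level $j$ fails to be $\epsilon$-linear with probability at most
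\[
e^{-5\ell}+(KT+1)\exp(18R_j/C_0-R_j/128)\le2e^{-5\ell}.
\]

The matrix $Q^j_t$ is independent of $z^j_{t,a}$ and $w_t^j$. When $\|z^j_{t,a}\|\le2$, \eqref{eq:jl} shows that the corresponding inequality in \eqref{eq:fresh} fails with probability at most $2e^{-k\epsilon^2/128}$. A union bound proves the claim.

\emph{Step 2: errors add.} Let $S_j=\sum_t(y^j_{t,a_t}-f_t)^2$. Level $0$ is the gradient teacher followed by rounding, so Lemma~\ref{lma:teacher}(a) gives $\E S_0\le C\ell T\epsilon^2$.

Fix $j\ge1$ and write $z_t=z^j_{t,a_t}$, $w_t=w^j_t$ and $d_t=d^j_t$. Let $J_t$ be the indicator that $\|z_s\|\le2$ for all $s\le t$. Define
\[
g_t=J_tc^j_td_t(\tilde Q^j_t)^\top\tilde Q^j_tz_t/q_j,\qquad\bar g_t=J_td_tz_t,\qquad X=\E\sum_td_t^2.
\]
The pair $(c_t^j,\tilde Q^j_t)$ is independent of the run before it is used. For fixed $z$, we have $\E\|(\tilde Q^j_t)^\top\tilde Q^j_tz\|^2=(1+(R_j+1)/k)\|z\|^2\le3\cdot2^j\|z\|^2$. So $g_t$ has conditional mean $\bar g_t$ and conditional second moment at most $Vd_t^2$.

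The rounds with $J_t=1$ form an initial segment. On it, \eqref{eq:ogd} applies with $\eta=1/(4V)$ and gives
\[
Y:=\max_{\|w\|\le2}\sum_t\ip{\bar g_t}{w_t-w}\le8V+\frac{\sum_t\|g_t\|^2}{8V}+\sum_t\ip{\bar g_t-g_t}{w_t}+2\Big\|\sum_t(g_t-\bar g_t)\Big\|.
\]
Taking expectations,
\begin{equation}\label{eq:Y}
\E Y\le8V+X/8+2\sqrt{VX}\le16V+X/4.
\end{equation}

We now bound $Y$ from below on $\ev$, using the witness $w^*$ for level $j$. Write $y=y^j_{t,a_t}$ and $y'=y^{j-1}_{t,a_t}$, so that $d_t=y-y'$. Let $r$ be the score with $y=[\![r]\!]$. Since $y'\in[-1,1]$ and $1/T\le\epsilon$, we have $d_t(r-y)\ge-\epsilon|d_t|$. Together with \eqref{eq:fresh} and $\epsilon$-linearity, this gives
\begin{align*}
d_t\ip{z_t}{w_t-w^*}&\ge d_t(y-f_t)-3\epsilon|d_t|\\
&=\tfrac12d_t^2+\tfrac12(y-f_t)^2-\tfrac12(y'-f_t)^2-3\epsilon|d_t|.
\end{align*}
As $3\epsilon|d_t|\le d_t^2/4+9\epsilon^2$, on $\ev$ we obtain
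\[
Y\ge\tfrac14\sum_td_t^2+\tfrac12(S_j-S_{j-1})-9T\epsilon^2.
\]
Both sides are always $O(T)$ in absolute value, so this inequality holds in expectation up to an additive constant. The terms $X/4$ cancel against \eqref{eq:Y}. Since $D\ge1$ here, $V\le24C_0T\ell/k\le CT\epsilon^2$. Therefore $\E S_j\le\E S_{j-1}+CT\epsilon^2$, and summing over the levels gives $\E S_D\le C\ell T\epsilon^2$.

\emph{Step 3: regret.} Lemma~\ref{lma:explore} with $\kappa=\sigma=0$ and $\rho=\sqrt K\epsilon$ gives $\Reg\le C\ell^2\sqrt KT\epsilon$. Since $k\ge cm/\ell$, this is the stated bound.
\end{proof}

\subsection{Lower Bounds}

\begin{thm}\label{thm:lower}
For $n$ large enough and every learner, there are environments with the following regret.
\begin{enumerate}
\item[(a)] For any schedule, oblivious contexts force $\Reg\ge c\min\{T,K^{1/4}T^{3/4}\}$.
\item[(b)] For any schedule, oblivious contexts force $\Reg\ge c\min\{T,T\sqrt{\log K/m}\}$.
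\item[(c)] For a fixed projection, adaptive contexts force $\Reg\ge c\min\{T,T^{3/2}\log K/m\}$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) goes back to \citet{abelong}, and we recall the argument. Consider $H$ rounds of a $K$-armed bandit with payoffs $\pm1$, in which a uniformly random arm has mean $\Delta\le c\min\{1,\sqrt{K/H}\}$ and the others have mean zero. Every learner has regret at least $cH\Delta$ \citep{auer}. Present $B=\lceil\sqrt{T/K}\rceil$ independent such problems on disjoint sets of basis vectors, with $H=\lfloor T/B\rfloor$ and $\Delta=c/\sqrt B$. Then $\|\theta\|\le1$, and the regret is of order at least $T/\sqrt B$.

Parts (b) and (c) share one construction. Let $N\ge\max\{4m,\log K\}$ be an integer, and restrict all vectors and matrices to the first $N+1$ coordinates.

\emph{An invisible direction.} Let $P_t$ be the orthogonal projection onto the row space of $M_t$. It has trace at most $m$, so some basis vector $\theta$ satisfies $\frac1T\sum_t\E\|P_t\theta\|^2\le1/4$. This choice depends only on the law of the matrices. Write vectors as pairs in $\R\times\R^N$, with $\theta=(1,0)$. Call round $t$ \emph{blind} if $\|P_t\theta\|^2\le1/2$. In expectation at least $T/2$ rounds are blind. In a blind round, the kernel of $M_t$ contains
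\[
\frac{\theta-P_t\theta}{1-\|P_t\theta\|^2}=(1,v^*),\qquad\|v^*\|\le1.
\]

\emph{The contexts.} The environment keeps a vector $v_t\in\R^N$ with $\|v_t\|\le1$. In round $t$ it draws independent $s_a\sim\mathcal N(0,\mu^2)$ and $\xi_a\sim\mathcal N(0,\nu^2I_N)$ for $a\in[K]$, and sets
\[
y_a=(s_a,\;s_av_t+\xi_a),\qquad\chi=\min\big\{1,(2-2\max_a\|y_a\|)_+\big\}.
\]
It then draws $b_t\sim\mathrm{Bernoulli}(\chi)$ and presents $x_{t,a}=b_ty_a$. These contexts lie in the unit ball. The payoff is $b_ts_{a_t}$, without noise. Write $\E_t$ for expectation given the matrices and the earlier rounds.

Take $\nu=\kappa/\sqrt N$ and $\mu\le\kappa/\sqrt{\log K}$, for a small absolute constant $\kappa$. Standard bounds on Gaussian maxima give $\E\max_as_a\ge c\mu\sqrt{\log K}$, $\E\max_as_a^2\le C\mu^2\log K$ and $\E_t\max_a\|y_a\|\le C\kappa$. By Markov's inequality, $\chi<1$ has conditional probability at most $C\kappa$. For small enough $\kappa$, Cauchy--Schwarz then yields
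\begin{equation}\label{eq:opt}
\E_t\max_af_{t,a}=\E_t\big[\chi\max_as_a\big]\ge c_1\mu\sqrt{\log K}
\end{equation}
with an absolute constant $c_1>0$. We now fix $\kappa$.

\emph{Earning payoff reveals the kernel.} In a blind round, let $p_a$ be the probability that the learner picks arm $a$ on seeing $M_ty_1,\dots,M_ty_K$. Shift $(s_a,\xi_a)$ by $\lambda(1,v^*-v_t)$. This moves $y_a$ by $\lambda(1,v^*)$, so $p_a$ is unchanged and $\chi$ is $3$-Lipschitz in $\lambda$. Gaussian integration by parts along this direction gives
\[
\E_t\Big[p_a\chi\Big(\frac{s_a}{\mu^2}-\frac{\ip{\xi_a}{v_t-v^*}}{\nu^2}\Big)\Big]=\E_t[p_a\,\partial_\lambda\chi]\le3\,\E_t[p_a].
\]
Summing over $a$, and writing $g_t=b_t\xi_{a_t}$, we obtain
\begin{equation}\label{eq:stein}
\E_tf_{t,a_t}\le\frac{\mu^2}{\nu^2}\,\E_t\ip{g_t}{v_t-v^*}+3\mu^2.
\end{equation}

\emph{Part (b).} Keep $v_t=0$, so that the contexts are i.i.d. Take $N=\lceil\max\{4m,\log K\}\rceil$ and $\mu=c_2/\sqrt N$. Since $\E_t\max_a|\ip{\xi_a}{v^*}|\le C\nu\sqrt{\log K}$, the right side of \eqref{eq:stein} is at most $Cc_2\mu\sqrt{\log K}$. For small $c_2$, \eqref{eq:opt} shows that each blind round costs at least $c\sqrt{\log K/N}$. The other rounds have nonnegative regret.

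\emph{Part (c).} With probability at least $1/2$ over $M$, all rounds are blind, with the same $v^*$. Condition on such an $M$. The environment sets $v_1=0$ and $v_{t+1}=\Pi_1(v_t-g_t/(2\sqrt T))$, which requires no knowledge of $M$. Since $\|g_t\|\le2$, \eqref{eq:ogd} gives $\sum_t\ip{g_t}{v_t-v^*}\le2\sqrt T$.

Take $N=\lceil\max\{4m,\sqrt T\log K\}\rceil$ and $\mu=c_2\sqrt{T\log K}/N$. By \eqref{eq:stein}, the learner's expected total payoff is at most
\[
\mu^2\big(2N\sqrt T/\kappa^2+3T\big)\le C\mu^2N\sqrt T=Cc_2\,T\mu\sqrt{\log K}.
\]
For small $c_2$, \eqref{eq:opt} leaves regret at least $cT\mu\sqrt{\log K}$, which is of order $T^{3/2}\log K/N$.
\end{proof}

Theorems~\ref{thm:fixed}--\ref{thm:lower} together give our main result.

\begin{cor}
The minimax regrets are those of Table~\ref{tab}. For fixed $K$ and adaptive contexts, a fixed projection permits regret $o(T)$ if and only if $m/\sqrt T\to\infty$, whereas a scheduled projection permits it with $m$ polylogarithmic in $T$.
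\end{cor}

Finally, the linear bound of \citet{yu19} cannot be repaired by a better analysis. Recall that \texttt{CBRAP} plays an arm maximizing $\ip z{A^{-1}b}+\beta\sqrt{z^\top A^{-1}z}$, where $A=I+\sum_sz_sz_s^\top$ and $b=\sum_s\pi_sz_s$.

\begin{prop}\label{prop:cbrap}
Let $K=2$ and $n>T$. For every $m$, $\beta$, law of $M$ and fixed tie-breaking rule, \texttt{CBRAP} has regret at least $T/24$ in some oblivious noiseless environment.
\end{prop}

\begin{proof}
Let $e_0,\dots,e_T$ be orthonormal. Take $x_{t,1}=0$, $x_{t,2}=(e_t-e_0)/2$ and $\theta=e_0/3$, so that arm $2$ pays $-1/6$. If arm $2$ has probability at least $1/2$ in every round $t\le\lceil T/2\rceil$, we are done. Otherwise arm $1$ has probability above $1/2$ in some such round $t_0$. Repeat the contexts of round $t_0$ until the end, and change $\theta$ to $(e_0+2e_{t_0})/3$. Earlier payoffs are unchanged, but from round $t_0$ on, arm $2$ pays $1/6$. Playing arm $1$ changes neither $A$ nor $b$. So if \texttt{CBRAP} plays it in round $t_0$, it plays it in every later round.
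\end{proof}

\section{Discussions}

Random projection does allow dimension-free bandit learning without sparsity. The dimension it needs depends on whether the contexts react to the learner, and on whether the matrix may change.

Three questions remain open here. First, for scheduled projections and adaptive contexts, our bounds match in $T$ and $m$ but differ by a factor of up to $\sqrt K$. Second, the betting teacher takes exponential time, and our polynomial-time algorithms can also lose a factor of up to $\sqrt K$. Third, we count measurements and use dense Gaussian matrices, which are costly to apply. We have not shown that sparse or fast transforms satisfy Lemmas~\ref{lma:linear} and~\ref{lma:leak}.

\end{document}
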